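\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Containing a spread through sequential learning: a short proof that exploration is necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spread on a contact network can be contained by testing nodes and isolating those found infected. Chen, Nikpey, Kim, Sarkar and Saeedi-Bidokhti showed that, on a line with a wrong initial belief, a policy that always tests the nodes of highest estimated reward does far worse than one that makes a single random test each day. We give a short proof of this theorem for the same policies and the belief update used in their proof. It rests on one dichotomy: on each day after the first detection, either the tests gain a step on the front of the spread, or nine infected nodes are isolated. Neither can happen often. The proof needs no smallness condition on the initial belief and allows arbitrary tie-breaking. On $N$ nodes it gives a ratio of order $\sqrt N$, which is the correct order. We also give short proofs of the other two theorems of their paper.
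\end{abstract}

\section{Introduction}

We study the use of a small daily budget of tests against an infection that moves over a known network. A test can remove an infected node, and it can correct the tester's belief about where the infection is. A policy that only exploits its current belief may never learn that the belief is wrong.

Chen et al.\ \cite{chen} made this precise. Their main result, \cite[Theorem~3]{chen}, compares two policies on a line. One spends ten tests a day on the nodes of highest estimated reward. The other spends nine in this way and one at random. With high probability, the first suffers more infections by a factor that grows without bound with the length of the line.

The proof in \cite{chen}, the only one we know, follows the rewards node by node. It compares the beliefs with an auxiliary process in which nobody is tested, and takes the initial belief small enough, depending on $N$, to keep that process below $1/2$. It then divides the line into three regions, determines the rewards near the outbreak by a case analysis, and treats separately the day on which the tests overshoot the front. Two points are left implicit there: a lower bound on the time that pure exploitation needs to find the infection, and the outcome when more than nine nodes share the highest reward.

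Three ideas below come from \cite{chen}. The random test finds the outbreak early, the reward-based tests then advance at twice the speed of the spread, and the beliefs near the outbreak take only the values $0$ and $1$. Related ideas occur in other models. Meister and Kleinberg \cite{mk} study contact tracing on a tree as a race against the infection. Bals et al.\ \cite{bals} locate a source in $O(\sqrt N)$ rounds by random sampling followed by tracing. Our proof of supermodularity uses the device of Kempe, Kleinberg and Tardos \cite{kkt} of fixing all transmissions in advance. We rely on no result from any of these papers.

\paragraph{Our Contributions}
Theorems and examples are numbered as in \cite{chen}.
\begin{itemize}
\item We prove the necessity of exploration (Theorem~\ref{thm:explore}) by following a single integer, the rightmost node believed to be certainly infected. One inequality (Lemma~\ref{lem:reward}) replaces the auxiliary process, the smallness condition and the case analysis. A count of isolated nodes handles ties, and no overshoot occurs. The whole proof, including the lower bound for exploitation, is in Appendix~\ref{app:explore}.
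\item The same argument gives an explicit ratio of the correct order $\sqrt N$.
\item We prove supermodularity (Theorem~\ref{thm:super}) and the necessity of backward updating (Theorem~\ref{thm:backward}) in a few lines each. Theorem~\ref{thm:explore} does not depend on them.
\end{itemize}

\section{Modeling}

We recall the model of \cite{chen}. Each node is susceptible ($S$), latent, infectious ($I$) or recovered. On each day, every infectious node infects each susceptible neighbor independently with probability $\beta$. The initial day is day $0$. On day $t\ge1$ the states change first, and then some nodes are tested. The result $Y_i(t)$ is $1$ if node $i$ is infectious and $0$ otherwise. Positive nodes are isolated, that is, deleted from the network.

Let $\mathcal G(t)$ be the network that remains at the end of day $t$, and $\mathcal V(t)$ its node set. Let $\partial_i(t)$ be the set of neighbors of $i$ in $\mathcal G(t)$, and put $\partial_i^+(t)=\partial_i(t)\cup\{i\}$. The cost $C^\pi(T)$ of a policy $\pi$ is the number of nodes infected by day $T$.

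\subsection{Supermodularity}

Fix a day, omit it from the notation, and let $\sigma_i$ be the state of node $i$. The expected number of new infections due only to a set $\mathcal D$ of nodes is $S(\mathcal D)=\sum_i\mathbb E[F_i(\mathcal D)]$, where
\begin{equation}\label{eq:F}
F_i(\mathcal D)=1_{\{\sigma_i=S\}}\prod_{j\in\partial_i\setminus\mathcal D}\big(1-\beta1_{\{\sigma_j=I\}}\big)\Big(1-\prod_{j\in\partial_i\cap\mathcal D}\big(1-\beta1_{\{\sigma_j=I\}}\big)\Big).
\end{equation}
The following is proved in Appendix~\ref{app:super}. In \cite{chen} it is proved for independent states.

\begin{theorem}\label{thm:super}
For every joint distribution of the states, $S$ is nondecreasing and supermodular.
\end{theorem}

From here on, as in both examples of \cite{chen}, the network is the line on $\{1,\dots,N\}$ with $N\ge10$, we have $\beta=1$, and there is no latency or recovery. A belief about a node is then a single number, its probability of being infected.

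\section{Exploitation and Exploration}

Let $u_i(t)$ be the belief about node $i\in\mathcal V(t-1)$ just before the tests of day $t$. Its estimated reward is $S(\{i\})$, computed as if the states were independent with these probabilities:
\begin{equation}\label{eq:reward}
\hat r_i(t)=u_i(t)\sum_{j\in\partial_i(t-1)}\big(1-u_j(t)\big)\prod_{k\in\partial_j(t-1)\setminus\{i\}}\big(1-u_k(t)\big).
\end{equation}
The two policies to be compared are the following.
\begin{itemize}
\item The \emph{reward-based exploitation policy} (RbEx) tests ten nodes of highest reward each day.
\item The \emph{exploration policy} (exp) tests nine nodes of highest reward, and one node drawn uniformly from $\mathcal V(t-1)$.
\end{itemize}
Ties may be broken in any way.

\section{Message-Passing Framework}

Both policies update their beliefs by the Backward-Forward Algorithm \cite[Algorithm~4]{chen}. Besides $u(t)$, it computes two vectors after the tests of day $t$: a revised belief $e(t-1)$ about the previous day, and a belief $w(t)$ about the current day. Define
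\[
({\tt P}_tx)_i=1-\prod_{j\in\partial_i^+(t)}(1-x_j),\qquad i\in\mathcal V(t).
\]
Thus $({\tt P}_tx)_i=1$ exactly when $x$ equals $1$ somewhere on $\partial_i^+(t)$, and $({\tt P}_tx)_i=0$ exactly when $x$ vanishes on $\partial_i^+(t)$. We use these two facts without further mention. The forward steps are
\begin{equation}\label{eq:forward}
u(t)={\tt P}_{t-1}w(t-1),\qquad w(t)={\tt P}_{t-1}e(t-1),
\end{equation}
except that $w_i(t)=Y_i(t)$ at tested nodes.

\paragraph{Backward Propagation of Belief}
The value $e_i(t-1)$ is given by the first of the following rules that applies to the tests of day $t$.
\begin{itemize}
\item[(B1)] If $i$ is positive, then $e_i(t-1)=1$.
\item[(B2)] If some node of $\partial_i^+(t-1)$ is negative, then $e_i(t-1)=0$.
\item[(B3)] If no node of $\partial_i^+(t-1)$ is tested, or if $w_i(t-1)\in\{0,1\}$, then $e_i(t-1)=w_i(t-1)$.
\end{itemize}
If none applies, Bayes' formula is used, and we will never need its value. By (B1) and (B2), equation \eqref{eq:forward} also holds at the tested nodes, unless two adjacent nodes have opposite results.

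Rules (B2) and (B3) are what Bayes' formula gives when $\beta=1$. Rule (B1) is a convention. Some convention is needed, because under a wrong belief a positive result can have predicted probability zero. The proof of Theorem~3 in \cite{chen} applies (B1) to the first positive result in its Step~3, and to every positive result in Fact~1 of its Step~4. We do the same; see also Remark~\ref{rem:B1}.

The next lemma says that only certainty can earn a reward of $1$. It is proved in Appendix~\ref{app:explore}.

\begin{lemma}\label{lem:reward}
For $t\ge1$, we have $\hat r_i(t)\le1-(1-u_i(t))^2$. In particular, $\hat r_i(t)\ge1$ implies $u_i(t)=1$.
\end{lemma}

\subsection{Necessity of Backward Updating}

\emph{Forward-only updating} omits the backward step. It sets $w_i(t)=Y_i(t)$ at tested nodes and $w_i(t)=u_i(t)$ elsewhere.

\begin{example}\label{ex:backward}
Initially the nodes are infected independently with probability $1/N$, and $u_i(0)=w_i(0)=1/N$. One node is tested each day and nobody is isolated. Let $v_i(t)\in\{0,1\}$ be the true probability of infection given the initial states, and let $D(t)=\sum_i|v_i(t)-u_i(t)|$.\footnote{With two states, any norm of the difference of two probability vectors is a fixed multiple of $|v_i(t)-u_i(t)|$.}
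\end{example}

\begin{theorem}\label{thm:backward}
In Example~\ref{ex:backward}, on an event of probability $(1-1/N)^N\approx1/e$, every policy with forward-only updating satisfies $N-2-o(1)\le D(t)\le N$ as $t\to\infty$. With the Backward-Forward Algorithm, some policy always has $D(t)=0$ for all $t\ge2N$.
\end{theorem}

{\it Roadmap of proof: One test cannot clear both a node and its neighbors without the backward step, so the belief that an interior node is healthy decays geometrically. With the backward step, the left-to-right sweep of \cite{chen} clears the line. See Appendix~\ref{app:backward}.}

\subsection{Necessity of Exploration}

\begin{example}\label{ex:explore}
Initially only node $1$ is infected, and positive nodes are isolated. Let $L=\lfloor9N/10\rfloor$. The initial belief is $w_i(0)=0$ for $i\le L$ and $w_i(0)=10\epsilon/N$ for $i>L$, where $0<\epsilon<N/10$ is arbitrary.
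\end{example}

\begin{theorem}\label{thm:explore}
Let $0<p_0<1$ and $n=\big\lceil\sqrt{2N\ln(1/(1-p_0))}\,\big\rceil$. Suppose that $N\ge8n$ and $T\ge N/300$. In Example~\ref{ex:explore}, we always have $C^{RbEx}(T)\ge N/300$, and we have $C^{exp}(T)\le3n$ with probability at least $p_0$. Hence, with probability at least $p_0$,
\[
\frac{C^{RbEx}(T)}{C^{exp}(T)}\ge c(N,p_0):=\frac{N}{900\,n}.
\]
\end{theorem}

{\it Roadmap of proof: RbEx needs linear time to use up its false suspects, while the random test finds the outbreak within $n$ days. After that, the rightmost node of belief $1$ has reward $1$. If it is tested, the policy gains a step on the front. If it is not, Lemma~\ref{lem:reward} shows that nine infected nodes are isolated instead. There are too few steps to gain, and too few infected nodes, for this to last until day $3n$. See Appendix~\ref{app:explore}.}

For fixed $p_0$, the condition $N\ge8n$ holds for all large $N$, and $c(N,p_0)=\Theta(\sqrt N)$. For $p_0=99/100$ it holds for all $N\ge625$. So Theorem~\ref{thm:explore} gives \cite[Theorem~3]{chen}, which concerns large $N$ and $T$, together with the accompanying claim that the ratio can be made arbitrarily large.

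We add two remarks, which play no part in the proof. Both are proved in Appendix~\ref{app:remarks}.

\begin{remark}\label{rem:sharp}
The order $\sqrt N$ cannot be improved. If $N\ge300^2$ and $T\ge N/300$, the ratio is less than $\sqrt N$ with probability at least $0.49$.
\end{remark}

\begin{remark}\label{rem:B1}
It matters that (B1) is applied to every positive result, as in \cite{chen}. If it is applied only to positive nodes with $u_i(t)=0$, then for $T\ge N/300$ the ratio is at most $300$ with probability at least $99/100$.
\end{remark}

\section{Conclusions and Future Work}

The advantage of exploration on the line follows from two facts. A reward of $1$ requires certainty, and until the spread is stopped the policy is certain only of nodes that are in fact infected. A test that displaces the pursuit of the front therefore removes an infected node, and there are few of those.

Like the theorems they prove, our arguments for the two examples concern a line with deterministic transmission. It would be useful to find a similar count for $\beta<1$ or for trees. In view of Remark~\ref{rem:B1}, one may also ask which other responses to an unexpected positive result preserve the advantage.

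\appendices

\section{Proof of Theorem~\ref{thm:super}}\label{app:super}

Let $\mathcal T_i$ be the random set of neighbors that transmit to $i$ when nobody is isolated, with $\mathcal T_i=\varnothing$ if $i$ is not susceptible. By \eqref{eq:F}, $S(\mathcal D)=\sum_i\Pr(\varnothing\ne\mathcal T_i\subseteq\mathcal D)$. So for $x\notin\mathcal D$,
\[
S(\mathcal D\cup\{x\})-S(\mathcal D)=\sum_i\Pr\big(x\in\mathcal T_i\subseteq\mathcal D\cup\{x\}\big),
\]
which is nonnegative and nondecreasing in $\mathcal D$.\qed

\section{Proof of Theorem~\ref{thm:backward}}\label{app:backward}

\noindent{\bf Step 1}. Forward-only updating.

Let $\rho=1-1/N$. With probability $\rho^N$ nobody is ever infected. Then $1-u_i(t+1)$ is the product of $1-u_j(t)$ over the nodes $j\in\partial_i^+$ not tested on day $t$. This product has at least one factor, so by induction $1-u_i(t)\le\rho$ for all $i$ and $t$. If $i$ is interior, that is, $1<i<N$, the product has at least two factors, and at least one comes from an interior node. A second induction gives $1-u_i(t)\le\rho^{t+1}$ for interior $i$. Hence $(N-2)(1-\rho^{t+1})\le D(t)\le N$.

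\medskip
\noindent{\bf Step 2}. Backward-forward updating, with or without (B1).

Test node $\min\{t,N\}$ on day $t$. Suppose first that nobody is infected. Then the backward step keeps all zeros. If $t\le N$ and $w(t-1)$ vanishes for $i\le t-1$, then $e(t-1)$ vanishes for $i\le t+1$ by (B2), so $w(t)$ vanishes for $i\le t$. Thus $w(N)=0$, and $u(t)=0$ for all $t>N$.

Otherwise everybody is infected by day $N-1$. Then $w_N(N)=1$, and no later test is negative. So the backward step keeps all ones, and they spread by one node a day. Thus $w(2N-1)$ is identically $1$, and so is $u(t)$ for all $t\ge2N$.\qed

\section{Proofs of Lemma~\ref{lem:reward} and Theorem~\ref{thm:explore}}\label{app:explore}

\begin{proof}[Proof of Lemma~\ref{lem:reward}]
Let $a,b,c$ be the values of $1-w(t-1)$ at $i-1,i,i+1$, with the value $1$ for a node outside $\mathcal V(t-1)$. By \eqref{eq:forward}, $u_i(t)=1-abc$, and the terms $j=i-1$ and $j=i+1$ of the sum in \eqref{eq:reward}, if present, are at most $ab$ and $bc$. Since $a+c\le1+ac$,
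\[
\hat r_i(t)\le(1-abc)\,b(a+c)\le(1-abc)(1+abc)=1-(1-u_i(t))^2.\qedhere
\]
\end{proof}

We turn to Theorem~\ref{thm:explore}. Let $\tau$ be the first day $t\ge1$ on which node $t+1$ is tested, with $\tau=\infty$ if there is none. On each day $t\le\tau$ the infected nodes are those with $i\le t+1$, and isolating node $\tau+1$ stops the spread. So under either policy
\begin{equation}\label{eq:cost}
C^\pi(T)=\min\{\tau+1,\,T+1,\,N\}.
\end{equation}

\medskip
\noindent{\bf Step 1}. The RbEx policy.

We show by induction that, for $0\le t\le N/300$, all tests up to day $t$ are negative and
\begin{equation}\label{eq:false}
\begin{gathered}
w(t)\text{ has all entries below }1,\text{ vanishes for }i\le L-t,\\
\text{and has at least }N/10-30t\text{ nonzero entries.}
\end{gathered}
\end{equation}
This holds for $t=0$. If it holds for $t-1$, then $u(t)$ has all entries below $1$, vanishes for $i\le L-t$, and has at least $30$ nonzero entries. By \eqref{eq:reward}, the reward is positive exactly at those entries. So all ten tests go to nodes $i>L-t\ge t+1$ and are negative. The backward step sets at most $30$ entries to zero and keeps the rest, and \eqref{eq:forward} gives \eqref{eq:false}.

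Hence $\tau>N/300$, and $C^{RbEx}(T)\ge N/300$ by \eqref{eq:cost}.

\medskip
\noindent{\bf Step 2}. The exploration policy finds the outbreak.

If no earlier test was positive, the random test of day $t\le n$ is positive with probability $(t+1)/N$. So the probability of no positive result by day $n$ is at most
\[
\prod_{t=1}^n\Big(1-\frac{t+1}N\Big)\le\exp\Big(-\frac{n^2}{2N}\Big)\le1-p_0.
\]
By \eqref{eq:cost}, it remains to show that a positive result by day $n$ forces $\tau<3n$. Suppose instead that there is such a result and $\tau\ge3n$. From now on $t<3n$. Then $2t+3\le6n+1\le L$, because $N\ge8n$. Also, since $t<\tau$,
\begin{equation}\label{eq:sides}
\text{on day }t,\text{ positive nodes are }\le t\text{ and negative nodes are }\ge t+2.
\end{equation}
In particular, \eqref{eq:forward} holds at every node.

\medskip
\noindent{\bf Step 3}. The rightmost node of belief $1$.

Put $g(0)=-\infty$ and
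\begin{equation}\label{eq:g}
g(t)=1+\max\big(\{g(t-1)\}\cup\{j:\ j\text{ tests positive on day }t\}\big).
\end{equation}
Every node isolated by day $t$ lies to the left of $g(t)$, and $g(t)\le t+1$ by \eqref{eq:sides}. We claim that
\begin{equation}\label{eq:inv}
w_i(t)\in\{0,1\}\text{ for }i\le L-t,\quad\text{and the rightmost }1\text{ of }w(t)\text{ is at }g(t),
\end{equation}
where $g(t)=-\infty$ means that no entry equals $1$.

This holds for $t=0$. Assume it for $t-1$. The neighbors of the positive nodes of day $t$ are at most $t+1\le L-t$, so their beliefs are $0$ or $1$. Hence (B1)--(B3) cover every node. By \eqref{eq:sides}, the backward step writes $1$ at the positive nodes, writes $0$ at some nodes $i\ge t+1>g(t-1)$, and changes nothing else. The rightmost $1$ of $e(t-1)$ is therefore at $g(t)-1$. No node beyond it has been isolated, so applying ${\tt P}_{t-1}$ gives \eqref{eq:inv}.

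\medskip
\noindent{\bf Step 4}. The count.

Let $n<t<3n$. Then $g(t-1)$ is finite; put $h=g(t-1)+1\le t+1$. By \eqref{eq:forward} and \eqref{eq:inv}, the rightmost $1$ of $u(t)$ is at $h$, and $u_i(t)\in\{0,1\}$ for $i\le L-t$. Since $h+2\le L-t$, we get $u_{h+1}(t)=u_{h+2}(t)=0$, so $\hat r_h(t)\ge1$. There are two cases.
\begin{itemize}
\item[(i)] Node $h$ is tested. It is infected, so $g(t)\ge g(t-1)+2$.
\item[(ii)] Node $h$ is not tested. Then nine nodes of reward at least $1$ are tested. By Lemma~\ref{lem:reward} they have $u_i(t)=1$, so $i\le h\le t+1$. All nine are infected and are isolated.
\end{itemize}
There are $2n-1$ such days. Over them $g$ rises by at least $1$ a day, from $g(n)\ge2$ to $g(3n-1)\le3n$. So case (i) occurs at most $n-1$ times, and case (ii) occurs at least $n$ times. This isolates $9n$ distinct infected nodes by day $3n-1$, when only $3n$ nodes have been infected. The contradiction proves the theorem.\qed

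\section{Proofs of Remarks~\ref{rem:sharp} and~\ref{rem:B1}}\label{app:remarks}

\begin{proof}[Proof of Remark~\ref{rem:sharp}]
Let $m=\lfloor\sqrt N\rfloor\le N/300$. Step~1 of Appendix~\ref{app:explore} applies to the exploration policy as long as its random tests are negative. So with probability at least $1-\sum_{t=1}^m(t+1)/N\ge0.49$, no test up to day $m$ is positive. In that case $C^{exp}(T)\ge m+1>\sqrt N$, while $C^{RbEx}(T)\le N$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:B1}]
Let $m=\lfloor N/300\rfloor$. At most $t$ nodes are isolated before day $t$. So with probability at least $1-2m/(N-m)\ge99/100$, the random test avoids $\{t,t+1\}$ on every day $t\le m$. On this event we show by induction, for $0\le t\le m$, that $\tau>t$ and that the restriction of $w(t)$ to $i\ge t+1$ satisfies \eqref{eq:false}.

This holds for $t=0$. Assume it for $t-1$. As in Step~1 of Appendix~\ref{app:explore}, $u_{t+1}(t)=0$ and at least $30$ nodes have positive reward. So the nine reward-based tests go to nodes with $u_i(t)>0$. They miss node $t+1$ and do not trigger the restricted rule (B1). The random test also misses node $t+1$, and can trigger that rule only at a node $i<t$. Thus $\tau>t$. Among the nodes $i\ge t$, only $t$ and $t+1$ can have a positive node in $\partial_i^+(t-1)$, and $w(t-1)$ vanishes at both. So on $i\ge t$ the backward step only sets at most $30$ entries to zero, and \eqref{eq:forward} completes the induction.

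Hence $C^{exp}(T)\ge N/300$ on this event, and the ratio is at most $300$.
\end{proof}

\end{document}
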